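\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\title[Optimal fee and barrier for a sign-changing discount]{Optimality of the fee and of the barrier in stochastic control with a sign-changing discount factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cO}{\mathcal O}
\newcommand{\bO}{\bar{\mathcal O}}
\newcommand{\cA}{\mathcal A}
\newcommand{\dist}{\mathrm d}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}

\begin{document}

\begin{abstract}
Bertucci, Lasry and Lions studied the Neumann problem for $ru-\Delta u+\frac12|\nabla u|^2=g$ when $r$ changes sign and $\lambda_1(-\Delta+r)<0$. They built a constant $c$ and a barrier $\tilde w$ such that, for $g\geq -c$, exactly one solution lies above $\tilde w$. We prove that, on any smooth bounded domain and for $\kappa,\theta\geq0$, the same statement with $\kappa c$ and $\theta\tilde w$ holds for all such smooth $r$ if and only if $\kappa\leq\theta\leq1$. For suitable $r$ and $g=-c$, arbitrarily many solutions lie above $(1-\delta)\tilde w$. We also show that the true solvability threshold can be lowered to any positive value while $\lambda_1$ stays fixed and the spectral gaps and first eigenfunction undergo an arbitrarily small relative change. The examples come from a homogenization limit in which a term in $u^2$ appears.
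\end{abstract}

\maketitle

\section{Introduction}

This note determines how much room is left in a recent theorem of Bertucci, Lasry and Lions \cite{bll26} on discounted control problems whose discount factor takes both signs.

Let $\cO\subset\mathbb R^d$, $d\geq1$, be smooth, bounded and connected. A feedback $a$ drives the diffusion $dX_t=a(X_t)dt+\sqrt2\,dB_t$, reflected on $\partial\cO$, at the cost
\[
w_a(x)=\mathbb E_x\left[\int_0^\infty e^{-\int_0^tr(X_\tau)d\tau}\Big(\frac12|a(X_t)|^2+g(X_t)\Big)dt\right].
\]
It is chosen in the set $\cA$ of smooth fields for which the first Neumann eigenvalue $\lambda_1(-\Delta-a\cdot\nabla+r)$ is positive. Then $w_a$ is the solution of $-\Delta w_a-a\cdot\nabla w_a+rw_a=\frac12|a|^2+g$ with Neumann condition. The Hamilton-Jacobi-Bellman (HJB) equation reads
\begin{equation}\label{HJB}
F_r(u):=-\Delta u+\frac12|\nabla u|^2+ru=g\ \text{ in }\cO,\qquad \partial_\eta u=0\ \text{ on }\partial\cO.
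\end{equation}

We call $r\in\mathcal C^\infty(\bO)$ \emph{admissible} if $\max r>0$ and $\lambda:=-\lambda_1(-\Delta+r)>0$. Such an $r$ changes sign. If $v_1>0$ is the first eigenfunction of $-\Delta+r$, set
\begin{equation}\label{defc}
c=c(r):=\max_{\varepsilon>0}\ \min_{\bO}\Big(\varepsilon\lambda v_1-\frac{\varepsilon^2}{2}|\nabla v_1|^2\Big)>0,\qquad \tilde w:=\bar\varepsilon v_1,
\end{equation}
where $\bar\varepsilon$ attains the maximum. Thus $F_r(\tilde w)\leq-c$. After treating $g\geq0$ in \cite{bll25}, Bertucci, Lasry and Lions obtained the following.

\begin{theorem}[{\cite[Theorems 2 and 3]{bll26}}]\label{thm:bll}
Let $r$ be admissible and $g\in\mathcal C(\bO)$, $g\geq-c$. Then \eqref{HJB} has exactly one solution with $u>\tilde w$ in $\bO$, and $u=\inf_{a\in\cA}w_a$.
\end{theorem}

The \emph{fee} $c$ and the \emph{barrier} $\tilde w$ come from trying only the multiples of $v_1$ as subsolutions, so one may expect both to be improvable by some universal factor. They are not. Write
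\[
c^*(r):=\sup\{k\in\mathbb R:\ F_r(v)\leq-k\text{ for some }v\text{ with }\partial_\eta v=0\}
\]
for the largest fee that a given $r$ allows. On every domain $\cO$ as above, and for every prescribed $\lambda>0$, we prove the following.
\begin{itemize}
\item[i)] For admissible $r$, the only constraint on the pair $(c,c^*)$ is $0<c<c^*<\infty$ (Theorem \ref{thm:pairs}). In particular, for each $\delta>0$ there is an $r$ whose value function is $-\infty$ when $g=-(1+\delta)c$.
\item[ii)] Perturb an admissible $r$ so that $\lambda$ is unchanged and $v_1$ converges uniformly. The possible limits of $c^*$ are then exactly the points of $[0,c^*(r)]$ (Theorem \ref{thm:spectral}).
\item[iii)] For $\kappa,\theta\geq0$, the existence and uniqueness statement of Theorem \ref{thm:bll}, with $(\kappa c,\theta\tilde w)$ in place of $(c,\tilde w)$, holds for all admissible $r$ if and only if $\kappa\leq\theta\leq1$ (Theorem \ref{thm:triangle}). The results of \cite{bll25} and \cite{bll26} are the vertices $(0,0)$ and $(1,1)$ of this triangle.
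\item[iv)] For all $N$ and $\delta>0$, there is an admissible $r$ such that \eqref{HJB} with $g=-c$ has $N$ solutions between $(1-\delta)\tilde w$ and $(1+\delta)\tilde w$ (Theorem \ref{thm:many}).
\end{itemize}

One mechanism produces all the examples. We prescribe the first eigenfunction and add to it oscillations of small amplitude but of fixed slope. They barely affect the spectrum, whereas the quadratic Hamiltonian turns them into an additional term $\frac12b(x)u^2$, with a coefficient $b\geq0$ that we can choose. The discounts obtained in this way are smooth but not uniformly bounded, and we say nothing about improvements that depend on $\|r\|_\infty$.

Section \ref{sec:fee} gathers the properties of $c^*$ and Section \ref{sec:osc} contains the construction. Points i) and ii) are proved in Section \ref{sec:range}, points iii) and iv) in Section \ref{sec:barrier}.\\

As far as we know, the sharpness of Theorem \ref{thm:bll} has not been examined before. The number $-c^*$ is the viscous analogue of the critical value of first order equations with a sign-changing discount, see \cite{nw,jyz} and the references there. Thresholds and pairs of solutions are also known for Dirichlet problems with quadratic gradient terms and indefinite coefficients \cite{dcfj,dcf}. Section \ref{sec:fee} follows these familiar lines, and we do not count it among our contributions. That fine oscillations can create new terms is a classical theme of homogenization. Examples are \cite{cm} for perforated domains, \cite{bbm} for quadratic gradient terms and \cite{ap} for large reaction terms. For point iv) we borrow the device of deep potential wells, used for logarithmic Schr\"odinger equations in \cite{aj}.\\

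\textbf{Economic reading.}\\
In \cite{bll26}, $-g$ is what agents pay to maintain a reserve of value. For the discounts of Theorem \ref{thm:pairs}, the Feynman-Kac formula for $v_1$ shows that the uncontrolled bond prices $\mathbb E_x[e^{-\int_0^Tr(X_t)dt}]$ lie within a factor $e^{\delta}$ of $e^{\lambda T}$, for all states and all maturities. Nevertheless, the largest sustainable payment can be any positive number. The new term also has an interpretation. Since $\frac b2u^2=\sup_\rho(\rho u-\frac{\rho^2}{2b})$ for $b>0$, it is the Hamiltonian of a controller who may raise the discount by $\rho$ at the cost $\rho^2/2b$.\\

From now on, every equation or differential inequality carries the Neumann condition, and solutions and subsolutions belong to $W^{2,p}(\cO)$ for a fixed $p\in(d,\infty)$, $p\geq2$. Integrals are over $\cO$ unless otherwise indicated. A solution is \emph{nondegenerate} if the linearized equation has only the zero solution.

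\section{The Largest Fee for a Given Discount}\label{sec:fee}

Write $F=F_r$, and let $L_u=-\Delta+\nabla u\cdot\nabla+r$ be the linearization of $F$ at $u$. For all $u,v$,
\begin{equation}\label{convex}
L_u(u-v)=F(u)-F(v)+\frac12|\nabla(u-v)|^2.
\end{equation}
The operator $L_u$ is symmetric in $L^2(e^{-u}dx)$. So, if $\phi>0$ is its first eigenfunction, $m=e^{-u}\phi$ satisfies
\begin{equation}\label{adjoint}
\int m\,L_uv=\lambda_1(L_u)\int m\,v\quad\text{for all }v.
\end{equation}
Hence $\lambda_1(L_u)>0$ as soon as some $v\geq0$ satisfies $L_uv\geq0$, $L_uv\not\equiv0$. In that case $L_u$ has an order-preserving inverse. If moreover $u$ is smooth, then $a=-\nabla u$ belongs to $\cA$ and
\begin{equation}\label{wa}
w_a=u+L_u^{-1}\big(g-F(u)\big).
\end{equation}

\begin{lemma}\label{lem:fee}
Let $r$ be admissible.
\begin{itemize}
\item[(i)] We have $c<c^*<\infty$, and \eqref{HJB} has a solution for every continuous $g\geq-c^*$.
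\item[(ii)] There is a smooth $m>0$, with $\partial_\eta m=0$, such that $\int mF(v)\geq-c^*\int m$ for all $v$.
\item[(iii)] If $g$ is a constant smaller than $-c^*$, then \eqref{HJB} has no solution and $\inf_{a\in\cA}w_a\equiv-\infty$.
\item[(iv)] The map $c^*$ is continuous on admissible discounts for the uniform norm.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Every subsolution lies below a solution.} Let $u_0$ be given by Theorem \ref{thm:bll} for $g=0$. It is smooth, positive and not constant, and $L_{u_0}u_0=\frac12|\nabla u_0|^2$. Thus $a=-\nabla u_0\in\cA$. For any $g$ and $v$, \eqref{convex} and \eqref{wa} give
\[
L_{u_0}(w_a-v)=g-F(v)+\frac12|\nabla(u_0-v)|^2.
\]
So $w_a$ lies above all subsolutions, and the choice $v=w_a$ shows that it is a supersolution. The method of sub- and supersolutions, applied to the semilinear equation for $e^{-u/2}$, proves the claim.

\emph{An a priori bound.} Let $F(u)=-k\leq0$ with $k$ constant, and put $M=\|u\|_\infty$. Integrating the equation gives $k\leq CM$. The function $\varphi=e^{-u/2}$ solves $-2\Delta\varphi=(k+ru)\varphi$, where $|k+ru|\leq CM$. Harnack's inequality, valid up to the boundary by reflection, therefore holds with a fixed constant on balls of radius of order $(1+M)^{-1/2}$. Chaining such balls yields $\osc u\leq C\sqrt{1+M}$. Next, for $\zeta\in\mathcal C_c^\infty(\cO)$,
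\[
\int\zeta^2ru\leq-\int\Big(2\zeta\nabla\zeta\cdot\nabla u+\frac12\zeta^2|\nabla u|^2\Big)\leq2\int|\nabla\zeta|^2.
\]
Taking $\zeta$ supported in $\{r>0\}$, then in $\{r<0\}$, we get $\min u\leq C$ and $\max u\geq-C$. Hence $M\leq C+C\sqrt{1+M}$. So $M$, $k$ and $\|u\|_{W^{2,p}}$ are bounded, by constants that also serve for all discounts uniformly close to $r$. In particular $c^*<\infty$.

\emph{The solution at the threshold.} For $0\leq k<c^*$, take $v$ with $F(v)<-k$ and a solution $u_k\geq v$ of $F(u_k)=-k$. By \eqref{convex}, $\lambda_1(L_{u_k})>0$. Along a sequence $k\uparrow c^*$, $u_k$ converges in $\mathcal C^1$ to a smooth solution of $F(u^*)=-c^*$. We have $\lambda_1(L_{u^*})\geq0$, and equality holds, since otherwise the implicit function theorem would give solutions for some $k>c^*$. With $m$ associated to $L_{u^*}$, \eqref{convex} and \eqref{adjoint} give
\[
\int m\,\big(F(v)+c^*\big)=\frac12\int m\,|\nabla(u^*-v)|^2\geq0,
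\]
which is (ii).

Since $u^*$ is a subsolution when $g\geq-c^*$, the existence part of (i) follows. If we had $c=c^*$, then (ii) would force $F(\tilde w)=-\lambda\tilde w+\frac12|\nabla\tilde w|^2\equiv-c$. Evaluating at the extrema of $\tilde w$, we would find that $\tilde w$, and hence $r$, is constant. This proves (i).

Let $g=-k'<-c^*$. There is no solution, by the definition of $c^*$. Let $\phi_k$ be the first eigenfunction of $L_{u_k}$, with $\max\phi_k=1$. By Harnack's inequality, $\min\phi_k$ stays away from $0$. For $a=-\nabla u_k$, formula \eqref{wa} gives
\[
w_a=u_k-(k'-k)L_{u_k}^{-1}1\leq u_k-\frac{(k'-k)\phi_k}{\lambda_1(L_{u_k})}\longrightarrow-\infty,
\]
which is (iii). Finally, using $u^*$ as a subsolution for $r'$ shows that $c^*(r')\geq c^*(r)-\|u^*\|_\infty\|r-r'\|_\infty$. Exchanging $r$ and $r'$ and using the locally uniform bound gives (iv).
\end{proof}

\section{Discounts with an Oscillating First Eigenfunction}\label{sec:osc}

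We fix $\lambda>0$ for the rest of the paper. To a smooth $W>0$ with $\partial_\eta W=0$ we associate the discount
\[
r[W]:=\frac{\Delta W}{W}-\lambda.
\]
Its first eigenvalue is $-\lambda$ and its first eigenfunction is $W$. Every smooth discount with this first eigenvalue is of this form. A direct computation gives
\begin{equation}\label{ground}
\frac{F_{r[W]}(Wy)}{W}=-\frac{\dv(W^2\nabla y)}{W^2}-\lambda y+\frac W2|\nabla y|^2+y\,\nabla W\cdot\nabla y+\frac{|\nabla W|^2}{2W}\,y^2.
\end{equation}

Our first observation is that a single point is enough to pin down both $c$ and $\tilde w$. For $\alpha>0$ we write
\[
s=\frac\alpha\lambda,\qquad \ell=\frac{\lambda}{\sqrt{2\alpha}},\qquad\text{so that }\ 2s\ell^2=\lambda.
\]

\begin{lemma}\label{lem:pin}
Let $\psi$ be smooth, with $\partial_\eta\psi=0$ and $|\nabla\psi|\leq\ell$. Assume that $\psi(x_0)=1$ and $|\nabla\psi(x_0)|=\ell$ at some point $x_0$. Set $W=s(1+\psi^2)$. Then, for the discount $r[W]$, formula \eqref{defc} gives $c=\alpha$ and $\tilde w=W$.
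\end{lemma}

\begin{proof}
We have $\frac12|\nabla W|^2=2s^2\psi^2|\nabla\psi|^2\leq\alpha\psi^2=\lambda W-\alpha$. So the minimum of $\varepsilon\lambda W-\frac{\varepsilon^2}2|\nabla W|^2$ is at least $\alpha$ when $\varepsilon=1$. At $x_0$ this expression equals $\alpha(2\varepsilon-\varepsilon^2)$, which is at most $\alpha$, with equality only for $\varepsilon=1$.
\end{proof}

We need two families of small perturbations. One creates the point $x_0$, and the other fills the domain with slopes.

\begin{lemma}\label{lem:zigzag}
Let $x_0\in\cO$. There are $\pi_n,\zeta_n\in\mathcal C_c^\infty(\cO)$ with disjoint supports and $|\nabla\pi_n|,|\nabla\zeta_n|\leq1$, which tend to $0$ uniformly and satisfy:
\begin{itemize}
\item[(i)] $|\nabla\zeta_n|\to1$ in measure, and each $\zeta_n$ vanishes near $x_0$;
\item[(ii)] the support of $\pi_n$ shrinks to $x_0$, $\pi_n(x_0)=0$, $|\nabla\pi_n(x_0)|=1$ and $\max\Delta\pi_n\to+\infty$.
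\end{itemize}
\end{lemma}

\begin{proof}
Let $\chi_n\in\mathcal C_c^\infty(\cO\setminus\{x_0\};[0,1])$ equal $1$ outside a set of measure at most $1/n$. Let $Z_n$ be smooth and $1$-periodic, with $|Z_n'|\leq1$ and with equality on a proportion at least $1-1/n$ of the period. Take
\[
\zeta_n(x)=\Big(1-\frac1n\Big)\chi_n(x)\frac{Z_n(j_nx_1)}{j_n},\qquad j_n\geq n\,(1+\|Z_n\|_\infty)(1+\|\nabla\chi_n\|_\infty).
\]
Next, fix $\pi\in\mathcal C_c^\infty(\mathbb R^d)$ with $\pi(0)=0$ and $|\nabla\pi|\leq|\nabla\pi(0)|=1$. Set $\pi_n(x)=\rho_n\pi((x-x_0)/\rho_n)$, where $\rho_n\to0$ is so small that the supports are disjoint. As $\Delta\pi$ has mean zero and does not vanish identically, it is positive somewhere. This gives the last property.
\end{proof}

The next lemma transfers solutions from a limit equation to nearby ones. It is a standard use of the Leray-Schauder degree, in the spirit of \cite{kras}.

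\begin{lemma}\label{lem:persist}
Let $Q_n(x,y,\xi)$ be polynomials of degree at most two in $(y,\xi)\in\mathbb R\times\mathbb R^d$, whose coefficients converge weakly-$*$ in $L^\infty(\cO)$ to those of $Q$. Assume one of the following:
\begin{itemize}
\item[(a)] $A_n=A=1$;
\item[(b)] the $Q_n$ do not depend on $\xi$, and the $A_n$ are smooth functions, lying between two fixed positive constants, which converge a.e.\ to a constant $A$.
\end{itemize}
Let $y$ be a nondegenerate solution of $-\dv(A\nabla y)+Q(x,y,\nabla y)=0$. Then, for $n$ large, there is a nondegenerate solution of $-\dv(A_n\nabla y_n)+Q_n(x,y_n,\nabla y_n)=0$, and $y_n\to y$ uniformly.
\end{lemma}

\begin{proof}
Let $X=\mathcal C^1(\bO)$ in case (a) and $X=\mathcal C(\bO)$ in case (b). For $v\in X$, let $T_nv$ be the solution $V$ of
\[
-\dv(A_n\nabla V)+V=v-Q_n(x,v,\nabla v),
\]
and define $T$ likewise. If $v$ stays in a bounded set, the $T_nv$ are bounded in $W^{2,p}$ in case (a). In case (b) they are bounded in $H^1$ and, by the De Giorgi-Nash estimate, in a H\"older space. So they stay in a compact subset of $X$. Passing to the limit in the weak formulation, we see that $T_nv_n\to Tv$ whenever $v_n\to v$ in $X$, also along subsequences.

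By nondegeneracy, $y$ is an isolated fixed point of $T$, of index $\pm1$. Take a closed ball centred at $y$ that contains no other fixed point. For $n$ large, no map $tT_n+(1-t)T$, $t\in[0,1]$, has a fixed point on its boundary, since such points would accumulate at a fixed point of $T$. Hence $T_n$ has a fixed point $y_n$ in the ball, and $y_n\to y$ by compactness.

If $y_n$ were degenerate along a subsequence, we would have $\phi_n=T_n'(y_n)\phi_n$ with $\|\phi_n\|_X=1$. The same estimates would produce a limit $\phi=T'(y)\phi$ of norm one, which is excluded.
\end{proof}

We can now identify the limit of \eqref{HJB} while keeping exact control of $c$ and $\tilde w$.

\begin{lemma}\label{lem:homog}
Let $\alpha>0$. Let $\psi$ and $\sigma\geq0$ be smooth on $\bO$. Assume that $\psi$ is constant near $\partial\cO$, that $\psi=1$ near some $x_0\in\cO$, and that
\begin{equation}\label{slope}
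\sigma+|\nabla\psi|/\ell<1\quad\text{in }\bO.
\end{equation}
Set $h=1+\psi^2$ and
\[
\psi_n=\psi+\ell(\pi_n+\sigma\zeta_n),\qquad W_n=s(1+\psi_n^2),\qquad r_n=r[W_n].
\]
For $n$ large, $r_n$ is admissible, $c(r_n)=\alpha$, and its barrier is $W_n$. Moreover, let $\kappa\in\mathbb R$ and let $y$ be a nondegenerate solution of
\begin{equation}\label{limit}
-\frac{\dv(h^2\nabla y)}{h^2}+\frac{s}{2h}|\nabla(hy)|^2+\lambda\Big(\sigma^2\,\frac{h-1}{h}\,y^2-y+\frac\kappa h\Big)=0.
\end{equation}
Then, for $n$ large, there are solutions of $F_{r_n}(u_n)=-\kappa\alpha$ with $u_n/W_n\to y$ uniformly.
\end{lemma}

\begin{proof}
For $n$ large, $\psi_n=1+\ell\pi_n$ near the support of $\pi_n$. Elsewhere, $|\nabla\psi_n|\leq|\nabla\psi|+\ell\sigma+\ell|\zeta_n||\nabla\sigma|\leq\ell$. So Lemma \ref{lem:pin} applies. At a maximum point of $\Delta\pi_n$ we have $\Delta W_n\geq2s\ell\,\psi_n\Delta\pi_n\to+\infty$. Hence $\max r_n>0$ and $r_n$ is admissible.

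By Lemma \ref{lem:zigzag}, $\psi_n\to\psi$ uniformly, while $\nabla\psi_n\rightharpoonup\nabla\psi$ and $|\nabla\psi_n|^2\rightharpoonup|\nabla\psi|^2+\ell^2\sigma^2$ weakly-$*$ in $L^\infty$. Therefore $W_n\to sh$ uniformly, $\nabla W_n\rightharpoonup s\nabla h$, and
\[
\frac{|\nabla W_n|^2}{2W_n}=\frac{2s\psi_n^2|\nabla\psi_n|^2}{1+\psi_n^2}\ \rightharpoonup\ \frac{s|\nabla h|^2}{2h}+\lambda\sigma^2\,\frac{h-1}{h}.
\]
The first term of \eqref{ground} equals $-\Delta y-2\nabla\log W\cdot\nabla y$. So the equations $W_n^{-1}\big(F_{r_n}(W_ny)+\kappa\alpha\big)=0$ fall under Lemma \ref{lem:persist} (a), and their limit is \eqref{limit}.
\end{proof}

In the unknown $u=shy$, equation \eqref{limit} is $F_{r[h]}(u)+\frac12bu^2=-\kappa\alpha$, with $b=4\ell^2\sigma^2(h-1)/h^2$. This is the additional term announced in the introduction.

Lemma \ref{lem:homog} produces solutions, hence lower bounds on $c^*$. The upper bounds must exclude all subsolutions, however large or oscillating. We obtain them by duality.

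\begin{lemma}\label{lem:upper}
Let $W_n$ and $W$ be smooth and positive, with the Neumann condition, and let $W_n\to W$ uniformly.
\begin{itemize}
\item[(i)] If $r[W]$ is admissible, then $\limsup c^*(r[W_n])\leq c^*(r[W])$.
\item[(ii)] Let $z_n=\log(W_n/W)$. If $|\nabla z_n|^2$ converges weakly-$*$ in $L^\infty$ to a constant $b>0$, then $\limsup c^*(r[W_n])\leq\lambda^2/2b$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $F_n=F_{r[W_n]}$. For any smooth $q$, multiplying \eqref{ground} by $W_n^2q$ gives
\begin{equation}\label{test}
\int W_nq\,F_n(v)=\int(W_n\nabla v-v\nabla W_n)\cdot\nabla q+\int W_nq\Big(\frac12|\nabla v|^2-\lambda v\Big).
\end{equation}
Below, $\epsilon_n$ denotes sequences that tend to $0$ and do not depend on $v$.

(i) If $\partial_\eta q=0$, one more integration by parts turns \eqref{test} into
\[
I(W_n,q;v):=\int W_n\Big(\frac q2|\nabla v|^2+2\nabla q\cdot\nabla v+(\Delta q-\lambda q)v\Big),
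\]
in which no derivative of $W_n$ appears. Take $m$ from Lemma \ref{lem:fee} (ii) for $r[W]$, and $q=m/W$. Then $I(W,q;v)\geq-c^*(r[W])\int m$ for all $v$. Taking $v$ constant shows that $\int W(\Delta q-\lambda q)=0$. We can thus add to $q$ constants tending to $0$ so that the resulting $q_n>0$ satisfy $\int W_n(\Delta q_n-\lambda q_n)=0$. By the Poincar\'e inequality,
\[
I(W,q;v)\geq\frac1C\|\nabla v\|_2^2-C,\qquad |I(W_n,q_n;v)-I(W,q;v)|\leq\epsilon_n(1+\|\nabla v\|_2^2).
\]
Let $F_n(v)\leq-k\leq0$. Then $I(W_n,q_n;v)\leq-k\int W_nq_n\leq0$, so $\|\nabla v\|_2\leq C$ for $n$ large. Consequently $k\int W_nq_n\leq c^*(r[W])\int m+C\epsilon_n$, and $\int W_nq_n\to\int m$.

(ii) This time the test function oscillates. Take $q=e^{-tz_n}$, $t\in\mathbb R$, and set
\[
m_{n,t}=W_ne^{-tz_n},\qquad f_{n,t}=m_{n,t}\,\big(t\,\nabla z_n\cdot\nabla\log W_n-\lambda\big).
\]
With $V=v-tz_n$, identity \eqref{test} becomes
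\[
\int m_{n,t}F_n(v)=\frac12\int m_{n,t}|\nabla V|^2+\int f_{n,t}V+t\int f_{n,t}z_n-\frac{t^2}2\int m_{n,t}|\nabla z_n|^2.
\]
Since $z_n\to0$ uniformly with bounded gradients, $\nabla z_n\rightharpoonup0$ and $\nabla z_n\cdot\nabla\log W_n\rightharpoonup b$. Hence $\int f_{n,t}\to(tb-\lambda)\int W$ for each $t$. By the intermediate value theorem, there are $t_n\to\lambda/b$ such that $f_n:=f_{n,t_n}$ has mean zero. Then $f_n\rightharpoonup0$ in $L^2$, and the theorems of Rellich and Poincar\'e give $|\int f_nV|\leq\epsilon_n\|\nabla V\|_2$. As $m_{n,t_n}\to W$ uniformly, the sum of the first three terms on the right is bounded below by a sequence tending to $0$. Thus
\[
\int m_{n,t_n}F_n(v)\geq-\frac{\lambda^2}{2b}\int W-\epsilon_n\quad\text{for all }v.
\]
Applying this to any $v$ with $F_n(v)\leq-k$ completes the proof.
\end{proof}

\section{The Possible Values of the Fee}\label{sec:range}

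For two smooth discounts $r,r'$ with first eigenvalue $-\lambda$ and first eigenfunctions $v_1,v_1'$, put
\[
\dist(r,r'):=\osc_{\bO}\log(v_1/v_1').
\]
This distance controls the whole spectrum. Indeed, the gaps $\lambda_j-\lambda_1$ of $-\Delta+r$ are the min-max values of $\int v_1^2|\nabla y|^2/\int v_1^2y^2$. So, if $\dist(r,r')\leq\delta$, the gaps of $r$ and $r'$ agree up to a factor $e^{2\delta}$, for all $j$ at once.

By Lemma \ref{lem:fee}, we always have $0<c<c^*<\infty$. No other relation holds, even for discounts that are spectrally close to the constant $-\lambda$.

\begin{theorem}\label{thm:pairs}
Let $\lambda>0$, $0<\alpha<\beta<\infty$ and $\delta>0$. There is an admissible $r$ such that
\[
\lambda_1(-\Delta+r)=-\lambda,\qquad c(r)=\alpha,\qquad c^*(r)=\beta,\qquad \dist(r,-\lambda)\leq\delta.
\]
In particular, for every $\kappa>1$ there is an admissible $r$ with first eigenvalue $-\lambda$ such that, for $g=-\kappa c$, equation \eqref{HJB} has no solution and $\inf_{a\in\cA}w_a\equiv-\infty$.
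\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:homog} with $\psi\equiv1$ and a constant $\sigma\in(0,1)$, and call $r_{n,\sigma}$ the resulting discounts. For $n$ large, independently of $\sigma$, they are admissible and satisfy $c=\alpha$ and $\dist(r_{n,\sigma},-\lambda)\leq\delta$. Equation \eqref{limit} becomes
\begin{equation}\label{flat}
-\Delta y+s|\nabla y|^2+\lambda\Big(\frac{\sigma^2}2y^2-y+\frac\kappa2\Big)=0.
\end{equation}
If $\kappa\sigma^2<1$, the larger root of the polynomial is a constant solution. The linearized operator there is $-\Delta+\lambda\sqrt{1-\kappa\sigma^2}$, so this solution is nondegenerate. Hence $\liminf c^*(r_{n,\sigma})\geq\alpha/\sigma^2$. On the other hand, Lemma \ref{lem:upper} (ii) applies with $W=2s$ and $b=\ell^2\sigma^2$, for which $\lambda^2/2b=\alpha/\sigma^2$. Therefore
\[
\lim_{n\to\infty}c^*(r_{n,\sigma})=\alpha/\sigma^2.
\]
Choose $0<\sigma_1<\sqrt{\alpha/\beta}<\sigma_2<1$, and fix $n$ so large that $c^*(r_{n,\sigma_2})<\beta<c^*(r_{n,\sigma_1})$. By Lemma \ref{lem:fee} (iv), $c^*(r_{n,\sigma})=\beta$ for some $\sigma\in(\sigma_1,\sigma_2)$. For the last statement, take $\beta<\kappa\alpha$ and use Lemma \ref{lem:fee} (iii).
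\end{proof}

We next describe the behaviour of $c^*$ near an arbitrary admissible discount.

\begin{theorem}\label{thm:spectral}
Let $r$ be admissible, with first eigenvalue $-\lambda$. For all $\beta\in(0,c^*(r)]$ and $\delta>0$, there is an admissible $r'$ with the same first eigenvalue such that $\dist(r,r')\leq\delta$ and $c^*(r')=\beta$. Conversely, if admissible discounts $r_n$ have first eigenvalue $-\lambda$ and $\dist(r,r_n)\to0$, then $\limsup c^*(r_n)\leq c^*(r)$.
\end{theorem}

\begin{proof}
The converse is Lemma \ref{lem:upper} (i). For the first part, take $x_0\in\cO$ with $r(x_0)>0$ in Lemma \ref{lem:zigzag}, and set $r_{n,\tau}=r[v_1e^{\tau\zeta_n}]$ for $\tau\geq0$. These discounts equal $r$ near $x_0$, so they are admissible. Fix $\tau_1$ with $\lambda^2/2\tau_1^2<\beta$. By Lemma \ref{lem:upper} (ii), we can fix $n$ such that $c^*(r_{n,\tau_1})<\beta$ and $\tau_1\osc\zeta_n\leq\delta$. Since $r_{n,0}=r$, Lemma \ref{lem:fee} (iv) provides $\tau\in[0,\tau_1]$ with $c^*(r_{n,\tau})=\beta$.
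\end{proof}

Thus a lower bound for $c^*$ that is continuous with respect to $\dist$ cannot be positive at any admissible $r$. In this sense, the appearance of a derivative of $v_1$ in \eqref{defc} is unavoidable.

\section{Moving the Barrier}\label{sec:barrier}

For $\kappa,\theta\geq0$, we say that an admissible $r$ has property $\mathcal P(\kappa,\theta)$ if, for every continuous $g\geq-\kappa c$, equation \eqref{HJB} has exactly one solution with $u>\theta\tilde w$ in $\bO$. Theorem \ref{thm:bll} gives $\mathcal P(1,1)$.

In the examples of Theorem \ref{thm:pairs}, $\tilde w$ is close to $2c/\lambda$ everywhere. To reach every side of the triangle, we let it take another value outside a small ball.

\begin{lemma}\label{lem:roots}
Let $H>1$, $\sigma\in(0,1)$ and $\kappa\geq0$ be constants. Let $\bar y$ be a real root of
\[
R(y)=\sigma^2\,\frac{H-1}{H}\,y^2-y+\frac\kappa H
\]
such that $-\lambda R'(\bar y)$ is not a Neumann eigenvalue of $-\Delta$. For every $\delta>0$, there are an admissible $r$ with first eigenvalue $-\lambda$ and a solution of $F_r(u)=-\kappa c(r)$ such that $|u/\tilde w-\bar y|<\delta$ in $\bO$.
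\end{lemma}

\begin{proof}
Fix $x_0\in\cO$. Let $\psi^j$ be smooth, with values between $1$ and $\sqrt{H-1}$, equal to $1$ near $x_0$ and to $\sqrt{H-1}$ outside $B(x_0,1/j)$. Then $h_j=1+(\psi^j)^2\to H$ a.e.

Consider \eqref{limit} with $h=h_j$ and $s=0$, multiplied by $h_j^2$. As $j\to\infty$, its limit is $H^2(-\Delta y+\lambda R(y))=0$, of which $\bar y$ is a nondegenerate solution. By Lemma \ref{lem:persist} (b), we can fix a large $j$ for which it has a nondegenerate solution within $\delta/3$ of $\bar y$.

By Lemma \ref{lem:persist} (a), for some small $s>0$, equation \eqref{limit} with $h=h_j$ has a nondegenerate solution within $2\delta/3$ of $\bar y$. Since $\ell^2=\lambda/2s\to\infty$ as $s\to0$, we may also assume that \eqref{slope} holds. We conclude by Lemma \ref{lem:homog} with $\alpha=\lambda s$.
\end{proof}

\begin{theorem}\label{thm:triangle}
Let $\lambda>0$ and $\kappa,\theta\geq0$. Property $\mathcal P(\kappa,\theta)$ holds for every admissible $r$ with first eigenvalue $-\lambda$ if and only if
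\[
\kappa\leq\theta\leq1.
\]
In all other cases there is a counterexample in which $g$ is constant.
\end{theorem}

\begin{proof}
Let $\kappa\leq\theta\leq1$ and $g\geq-\kappa c$. Existence follows from Theorem \ref{thm:bll}. For uniqueness, note that $F(\kappa\tilde w)\leq\kappa F(\tilde w)\leq g$. If $u>\theta\tilde w$ is a solution, then $v=u-\kappa\tilde w$ is positive and $L_uv\geq\frac12|\nabla v|^2$ by \eqref{convex}. We cannot have $L_uv\equiv0$, since $v$ would then be constant and $r$ would vanish. So $\lambda_1(L_u)>0$. For any other solution $u'$, \eqref{convex} gives $L_u(u-u')\geq0$, whence $u'\leq u$. Thus $u$ is the largest solution, and it is unique.

If $\kappa>1$, Theorem \ref{thm:pairs} gives a counterexample.

If $\theta>1$, we use Lemma \ref{lem:roots} with $0$ in place of $\kappa$. Choose $H$ large and $\sigma$ close to $1$, so that the root $\bar y=H/(\sigma^2(H-1))$ lies in $(1,\theta)$. It satisfies $R'(\bar y)=1$. We obtain a discount for which the equation with $g=0$ has a solution with $\tilde w<u<\theta\tilde w$. By Theorem \ref{thm:bll}, this is the only solution above $\tilde w$. So none lies above $\theta\tilde w$.

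There remains the case $\theta<\kappa\leq1$. Choose $H>1$ with $\kappa/H>\theta$. We have
\[
R(\kappa/H)>0,\qquad R(\kappa)=\frac{H-1}{H}\,\kappa\,(\sigma^2\kappa-1)<0,
\]
so the smaller root $\bar y$ lies in $(\theta,\kappa)$. The number $-R'(\bar y)=\sqrt{1-4\sigma^2\kappa(H-1)/H^2}$ is strictly monotone in $\sigma$. We can therefore choose $\sigma$ so that $-\lambda R'(\bar y)$ avoids the Neumann spectrum. For $g=-\kappa c$, Lemma \ref{lem:roots} gives a solution with $\theta\tilde w<u<\tilde w$, and Theorem \ref{thm:bll} gives a second one above $\tilde w$.
\end{proof}

We finally show that the loss of uniqueness just below the barrier can be as large as we wish. The additional solutions come from an equation with a constant negative discount.

\begin{lemma}\label{lem:wells}
For all $\mu>0$ and $N\geq1$, there is $f\in\mathcal C^\infty(\bO)$ such that
\begin{equation}\label{negative}
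-\Delta Y+\frac12|\nabla Y|^2-\mu Y=f
\end{equation}
has at least $N$ nondegenerate solutions.
\end{lemma}

\begin{proof}
On $S=\{\varphi\in H^1(\cO):\int\varphi^2=1\}$, consider
\[
E_f(\varphi)=\int\big(2|\nabla\varphi|^2+f\varphi^2-\mu\varphi^2\log\varphi^2\big).
\]
By the Gagliardo-Nirenberg inequality, $E_0(\varphi)\geq\|\nabla\varphi\|_2^2-C$ on $S$. By Rellich's theorem, the logarithmic term is continuous along weakly convergent sequences of $H^1$.

Take balls $B_1,\dots,B_N$ of the same radius, with disjoint closures contained in $\cO$. Let $\chi\geq0$ be smooth and vanish exactly on $\bigcup\bar B_i$. The minimum $E_*$ of $E_0$ on $S\cap H_0^1(B_i)$ does not depend on $i$. We claim that, for $K$ large and every $i$,
\begin{equation}\label{gap}
E_{K\chi}(\varphi)>E_*+\frac\mu4\quad\text{whenever }\varphi\in S\text{ and }\int_{B_i}\varphi^2=\frac23.
\end{equation}
Otherwise, a sequence of counterexamples with $K\to\infty$ and $i$ fixed would have a weak limit $\varphi\in S$, vanishing outside the balls, with $E_0(\varphi)\leq E_*+\mu/4$. Write $\varphi=\sum_j\sqrt{m_j}\,\varphi_j$, where $\varphi_j\in S\cap H_0^1(B_j)$, $\sum_j m_j=1$ and $m_i=2/3$. Then
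\[
E_0(\varphi)=\sum_jm_j\big(E_0(\varphi_j)-\mu\log m_j\big)\geq E_*+\frac{2\mu}3\log\frac32>E_*+\frac\mu4,
\]
a contradiction.

Fix such a $K$, and let $f\in W^{1,p}$ satisfy $\|f-K\chi\|_\infty<\mu/8$. The minimum of $E_f$ on $\{\varphi\in S:\int_{B_i}\varphi^2\geq2/3\}$ is less than $E_*+\mu/8$, and it is attained at some $\varphi\geq0$. By \eqref{gap}, $\int_{B_i}\varphi^2>2/3$. Hence, for some $\nu\in\mathbb R$,
\[
-2\Delta\varphi+f\varphi-\mu\varphi\log\varphi^2=\nu\varphi.
\]
The nonlinearity is subcritical, so $\varphi\in\mathcal C^2(\bO)$. Where $\varphi$ is small, $\Delta\varphi\leq\omega(\varphi)$ with $\omega(t)=Ct|\log t|$. Since $\int_0(t\omega(t))^{-1/2}dt=\infty$, the strong maximum principle and the Hopf lemma hold for this inequality \cite{vaz}. Therefore $\varphi>0$ in $\bO$, and $Y_i=-2\log\varphi-\nu/\mu$ solves \eqref{negative}. The $Y_i$ are distinct, because $e^{-Y_i}$ has more than two thirds of its mass in $B_i$.

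The left side of \eqref{negative} defines a smooth Fredholm map of index zero from $\{Y\in W^{3,p}:\partial_\eta Y=0\}$ to $W^{1,p}$. Its regular values are dense by the Sard-Smale theorem \cite{smale}. Taking $f$ among them makes all the $Y_i$ nondegenerate. By Lemma \ref{lem:persist} (a), we may then replace $f$ by a nearby smooth function.
\end{proof}

\begin{theorem}\label{thm:many}
Let $\lambda>0$, $\kappa\in(0,1]$, $\delta>0$ and $N\geq1$. There is an admissible $r$ with first eigenvalue $-\lambda$ such that \eqref{HJB}, with the constant cost $g=-\kappa c$, has at least $N$ solutions satisfying
\[
\Big|\frac{u}{\tilde w}-\big(1-\sqrt{1-\kappa}\big)\Big|<\delta\quad\text{in }\bO.
\]
For $\kappa=1$, these solutions lie between $(1-\delta)\tilde w$ and $(1+\delta)\tilde w$.
\end{theorem}

\begin{proof}
We take $\psi\equiv1$, so that \eqref{limit} is \eqref{flat}, now with a variable $\sigma$. Choose $\sigma_0\in(0,1)$ so close to $1$ that
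\[
\bar y=\frac{1-\sqrt{1-\kappa\sigma_0^2}}{\sigma_0^2}>0
\]
is within $\delta/3$ of $1-\sqrt{1-\kappa}$. This number is the smaller root of $\frac{\sigma_0^2}{2}y^2-y+\frac\kappa2$. Let $f$ be given by Lemma \ref{lem:wells} for $\mu=\lambda(1-\sigma_0^2\bar y)=\lambda\sqrt{1-\kappa\sigma_0^2}>0$. For $s$ large, define a smooth $\sigma:\bO\to(0,1)$ and a new unknown $Y$ by
\[
\sigma^2=\sigma_0^2-\frac{f}{\lambda s\bar y^2},\qquad y=\bar y+\frac{Y}{2s}.
\]
After multiplication by $2s$, equation \eqref{flat} reads
\[
-\Delta Y+\frac12|\nabla Y|^2-\mu Y+\frac{\lambda\sigma_0^2}{4s}Y^2=f\Big(1+\frac{Y}{2s\bar y}\Big)^2.
\]
Its limit as $s\to\infty$ is \eqref{negative}. By Lemma \ref{lem:persist} (a), we can fix $s$ for which \eqref{flat} has $N$ distinct nondegenerate solutions within $\delta/3$ of $\bar y$. Condition \eqref{slope} holds since $\sigma<1$. Lemma \ref{lem:homog}, with $\alpha=\lambda s$, then gives $N$ distinct solutions with the required bounds for the discount $r_n$, once $n$ is large.
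\end{proof}

\end{document}
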